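# The cluster effect and optimal refinement in enclosures of the optimal transportation cost

Claude

*Autonomous unpublished manuscript*

**Abstract** Delanoue, Lhommeau and Lucidarme enclose the optimal cost of the Kantorovitch problem by evaluating an inclusion function of the cost on all pairs of cells of two pavings. For densities on $[0,1]^d$ and a first-order inclusion function, width $\varepsilon$ is reached with $O(\varepsilon^{-2d})$ evaluations. We determine how far this count can be lowered. Suppose that the cost is $C^2$, with no vanishing first partial derivative, near some point of the support of an optimal plan. Then every guaranteed method that sees the cost only through intervals needs at least of the order of $\varepsilon^{-3d/2}$ evaluations, even if it receives exact ranges on boxes of its choice. For the Euclidean distance the bound becomes $\varepsilon^{-(3d+1)/2}$. An adaptive relaxation attains the first bound for $C^2$ costs with invertible mixed Hessian, and the second for the distance. We also treat point evaluations of an arbitrary cost whose Lipschitz constant is strictly below a known bound. A randomized method then matches the shortest certificate of each instance, up to constant factors in the count and the width. For doubling marginals, an integral formula gives the length of that certificate up to a constant factor.

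**Keywords** Optimal Transportation · Interval Arithmetic · Cluster effect · Lower bounds · Instance optimality

## 1 Introduction

The transportation problem goes back to Monge, and Kantorovitch turned it into a linear program over measures (see [17]). Throughout this paper, $\mu$ and $\nu$ are absolutely continuous probability measures on $X=Y=[0,1]^d$, and $c$ is a continuous function on $Z=X\times Y$. The optimal cost is

$$\mathcal T(c)=\min_{\pi\in\Gamma(\mu,\nu)}\int_Z c\,d\pi, \tag{1}$$

where $\Gamma(\mu,\nu)$ is the set of plans, that is, of probability measures on $Z$ with marginals $\mu$ and $\nu$.

Delanoue, Lhommeau and Lucidarme [9] compute guaranteed bounds $\underline{\mathcal T}\le\mathcal T(c)\le\overline{\mathcal T}$ from nothing more than an inclusion function of $c$. They pave $X$ and $Y$, evaluate this function on each pair of cells, and solve two linear programs. Regular pavings of mesh $\varepsilon$ give a width of order $\varepsilon$ for $\varepsilon^{-2d}$ evaluations.

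Our main contribution is the exact order of the number of evaluations needed by methods of this kind:

| Cost | Regular pavings [9] | Necessary and sufficient |
|---|---|---|
| $C^2$, with $\det\nabla^2_{xy}c\ne0$ | $\varepsilon^{-2d}$ | $\varepsilon^{-3d/2}$ |
| Euclidean distance | $\varepsilon^{-2d}$ | $\varepsilon^{-(3d+1)/2}$ |

The lower bounds are proved in Section 3. They assume that no first partial derivative of $c$ vanishes at some point of the support of an optimal plan, and they hold for all inclusion functions, including the exact range. The upper bounds are proved in Section 4, for inclusion functions of first order. They use $O(\log^2(1/\varepsilon))$ sparse linear programs. Of the three examples in [9], regular pavings are optimal up to a constant for one. For the other two, the exponent can be lowered from $2$ to $3/2$ and no further.

Section 5 considers each instance separately. The cost is known to be $1$-Lipschitz, is in fact $(1-\theta)$-Lipschitz, and is evaluated at points. For doubling marginals, the least number of evaluations that can certify width $\varepsilon$ is comparable to

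$$\Phi(\varepsilon)=\inf_{\varphi,\psi}\int_Z\frac{dx\,dy}{\big(c(x,y)-\varphi(x)-\psi(y)\big)^{2d}}. \tag{2}$$

The infimum runs over strictly feasible $1$-Lipschitz dual pairs whose value is within $\varepsilon$ of the optimum. For arbitrary densities, a randomized method with an always valid output uses on average a constant times the least number needed for a constant fraction of the width. Neither statement loses a logarithm.

In global optimization, the accumulation of boxes near a minimizer is called the cluster effect. Du and Kearfott [10] showed that inclusion functions of higher order remove it at nondegenerate interior minimizers. In transportation, even exact ranges do not remove it. Formula (2) is the counterpart of the integral found for Lipschitz optimization by Hansen, Jaumard and Lu [13]. That integral was shown to be optimal up to a logarithm by Bachoc, Cesari and Gerchinovitz [3], and without this loss by Zhao [19]. See [4] for adaptive integration. In optimization the certificate compares the objective with a constant. Here it uses two unknown functions, and the number of evaluations depends on their choice.

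Our exponents come from the geometry that Carlier, Pegon and Tamanini [6] used for entropic regularization. We borrow their combination of block approximation, Alexandrov's theorem and Minty's change of variables, the last in the form of [16]. Multiscale solvers [5,15,18] also avoid most pairs of cells, and Maggioni [15] certifies the cost. Second-order accuracy, as in [5,15], relies on the formula or the smoothness of $c$, which an inclusion function does not reveal. To our knowledge, no matching lower bound has been published for methods based on inclusion functions.

## 2 Interval methods and slack functions

This section fixes the model of computation and the dual objects used in the proofs.

Put $D=2d$ and let $\lambda$ be the Lebesgue measure. We write $|x|$ for the maximum norm on $\mathbb R^d$, and $|z|=|x|+|y|$ for $z=(x,y)$. Distances and Lipschitz constants refer to these norms unless stated otherwise. The Euclidean norm is $\|\cdot\|$. The letter $C$ denotes constants independent of $\varepsilon$, which may change from line to line.

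### 2.1 Guaranteed methods

A *box* is a product of closed intervals. An *inclusion function* gives, for each box $B\subset Z$, an interval $[c](B)$ containing $c(B)$.

**Definition 1** An *interval method* knows $\mu$ and $\nu$, asks for $[c](B)$ on finitely many boxes, and returns an interval. The boxes may overlap, and may be chosen adaptively or at random. The method is *guaranteed* if its output always contains $\mathcal T(c')$ for every continuous $c'$ having the same range as $c$ on each box asked.

Any method that is valid for all continuous costs has this property, even if it is only valid when given exact ranges.

Dyadic cubes $B=A\times A'\subset Z$ are taken half-open, except along the upper faces of $Z$, so that those of a given side $h_B$ partition $Z$. We evaluate $[c]$ on their closures. A *paving* is a finite partition of $Z$ into dyadic cubes. It need not be a product of two partitions.

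**Definition 2** An inclusion function is of *first order* if $[c](B)$ has width at most $\Lambda h_B$ for all dyadic cubes $B$, where $\Lambda\ge1$ is known.

### 2.2 Slack functions

For bounded Borel functions $\varphi,\psi$, put $(\varphi\oplus\psi)(x,y)=\varphi(x)+\psi(y)$ and $J(\varphi,\psi)=\int\varphi\,d\mu+\int\psi\,d\nu$.

**Definition 3** A *slack* is a nonnegative function $\sigma=c-\varphi\oplus\psi$. Its *gap* is $\gamma(\sigma)=\mathcal T(c)-J(\varphi,\psi)\ge0$. It is *regular* if $\sigma>0$ and $\varphi,\psi$ are $1$-Lipschitz.

Every plan $\pi$ satisfies

$$\int\sigma\,d\pi=\Big(\int c\,d\pi-\mathcal T(c)\Big)+\gamma(\sigma). \tag{3}$$

We use Kantorovitch duality in the following form [17, Chapters 1 and 3]. There is a continuous slack $\sigma^*$ of gap zero, and it vanishes on the support of every optimal plan. If $c$ is $L$-Lipschitz, its potentials can be taken $L$-Lipschitz. If $c=\|x-y\|$, they can be taken of the form $(u,-u)$, with $u$ $1$-Lipschitz for $\|\cdot\|$.

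For a $1$-Lipschitz cost, (2) reads $\Phi(\varepsilon)=\inf\{\int\sigma^{-D}d\lambda:\ \sigma\text{ regular},\ \gamma(\sigma)\le\varepsilon\}$.

**Proposition 1** *Let $c$ be $1$-Lipschitz.*

1. *$\Phi$ is nonincreasing, $(\varepsilon+4)^{-D}\le\Phi(\varepsilon)\le\varepsilon^{-D}$, and $\Phi(t\varepsilon)\le t^{-D}\Phi(\varepsilon)$ for $0<t\le1$.*
2. *If $\sigma$ is regular and $K>0$, at most $2(K+4)^D\int\sigma^{-D}d\lambda$ dyadic cubes satisfy $\inf_B\sigma\le Kh_B$.*

*Proof* A regular slack is $2$-Lipschitz, and its minimum is at most its gap by (3). Since $Z$ has diameter $2$, this gives the lower bound on $\Phi$. The slack $\sigma^*+\varepsilon$ gives the upper bound, and $t\sigma+(1-t)\sigma^*\ge t\sigma$ gives the scaling inequality.

On a cube counted in the second statement, $\sigma\le(K+4)h_B$. The number of such cubes is therefore at most $\int\sum_h h^{-D}\mathbf 1_{\{\sigma\le(K+4)h\}}\,d\lambda$, where $h$ runs over the dyadic sides. It remains to sum the geometric series. □

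## 3 Lower bound on the number of evaluations

This section shows that a guaranteed method must examine, at resolution $\varepsilon$, the region over which a nearly optimal plan can be spread. We work under the following hypothesis.

**(H)** *There are an optimal plan $\pi^*$ and a point $z_0$ of its support such that $c$ is $C^2$ near $z_0$ and none of its $D$ first partial derivatives vanishes at $z_0$.*

**Theorem 1 (Cluster effect)** *Assume (H). There is $\kappa>0$ such that, for all small $\varepsilon$, every run of a guaranteed interval method that returns a width at most $\varepsilon$ asks at least $\kappa\varepsilon^{-3d/2}$ boxes. If moreover $c(x,y)=\|x-y\|$, it asks at least $\kappa\varepsilon^{-(3d+1)/2}$ boxes.*

Fix two boxes $U'\subset U$, both neighbourhoods of $z_0$ in $Z$, and constants $\kappa_0,r>0$ with the following properties. The cost is $C^2$ on $U$, each $|\partial_ic|$ is at least $\kappa_0$ on $U$, and $U'$ is at distance at least $r$ from $Z\setminus U$.

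### 3.1 Spreading an optimal plan

**Proposition 2** *Let $S\subset U'$ be a Borel set with $\pi^*(S)>0$. Let $\chi:S\to\mathbb R^k$ be a bounded Borel map such that*

$$\sigma^*(x,y')\le C\|\chi(z)-\chi(z')\|^2\qquad\text{for all }z=(x,y),\ z'=(x',y')\in S. \tag{4}$$

*Then, for some $\kappa>0$ and all small $\varepsilon$, width $\varepsilon$ requires at least $\kappa\varepsilon^{-D+k/2}$ boxes.*

*Proof* We first construct a diffuse plan. After shrinking $S$, we may suppose that the densities of $\mu$ at $x$ and of $\nu$ at $y$ are at most $M$ for all $(x,y)\in S$. Put $m=\pi^*(S)>0$.

A grid of mesh proportional to $\sqrt\varepsilon$ in $\mathbb R^k$ divides $S$ into $n\le C\varepsilon^{-k/2}$ classes $S_j$, within which the right side of (4) is at most $\varepsilon$. Let $m_j=\pi^*(S_j)$, and let $f_j,g_j$ be the marginal densities of $\pi^*|_{S_j}$. For each $j$ with $m_j\ge m/(2n)$, replace $\pi^*|_{S_j}$ by the measure of density $f_j(x)g_j(y)/m_j$.

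This produces a plan $\pi$ with $\int\sigma^*d\pi\le\varepsilon$, that is, $\int c\,d\pi\le\mathcal T(c)+\varepsilon$. The sum $\pi'\le\pi$ of the new pieces is carried by $U'$ and has mass at least $m/2$. Since $\sum_jf_j\le M$ and $g_j\le M$, its density is at most $2nM^2/m$.

We now construct a second cost that the method cannot exclude. Suppose that $N$ boxes were asked. For each of them, say $B$, select a minimizer and a maximizer of $c$ on $B$, and a minimizer on $B\cap U$ if this set is not empty. Let $Q$ be the set of these at most $3N$ points. Define

$$F=Q\cup(Z\setminus U),\qquad c'=c-\kappa_0\operatorname{dist}(\cdot,F).$$

Each partial derivative has constant sign on $U$. Hence the minimizer $q$ of $c$ on $B\cap U$ is a vertex of this box, and $c(z)-c(q)\ge\kappa_0|z-q|$ on it. Thus $c'\ge c(q)\ge\min_Bc$ on $B\cap U$. Moreover $c'\le c$, with equality on $F$. It follows that $c'(B)=c(B)$ for every box asked.

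Both $\mathcal T(c)$ and $\mathcal T(c')$ therefore lie in the output, and

$$\mathcal T(c)-\varepsilon\le\mathcal T(c')\le\int c'\,d\pi\le\mathcal T(c)+\varepsilon-\kappa_0\int\operatorname{dist}(\cdot,F)\,d\pi'.$$

By Markov's inequality, $\pi'$ gives mass at least $m/4$ to the points within distance $t=8\varepsilon/(\kappa_0m)$ of $F$. When $t<r$, those lying in $U'$ are within distance $t$ of $Q$. Consequently

$$\frac m4\le 3N\,(2t)^D\,\frac{2nM^2}{m},$$

which is the announced bound. □

### 3.2 Proof of Theorem 1

*First bound.* Write $U=U_1\times U_2$ and $\sigma^*=c-\varphi\oplus\psi$. The function

$$\tilde\psi(y)=\min_{x\in U_1}\big(c(x,y)-\varphi(x)\big)$$

is semiconcave on $U_2$. It equals $\psi(y)$ whenever some $(x,y)$ belongs to $U\cap\operatorname{supp}\pi^*$. By Alexandrov's theorem [11], it has a second-order expansion at almost every interior point $y$ of $U_2$. At such a point there is a finite $M$ with

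$$\tilde\psi(y')\ge\tilde\psi(y)+\nabla\tilde\psi(y)\cdot(y'-y)-M\|y'-y\|^2\qquad\text{for all }y'\in U_2. \tag{5}$$

Let $S$ be the set of $(x,y)\in U'\cap\operatorname{supp}\pi^*$ for which $y$ is such a point, with a fixed $M$. Since $\nu$ is absolutely continuous, $\pi^*(S)>0$ when $M$ is large.

For $(x,y)\in S$, the function $y'\mapsto c(x,y')-\varphi(x)-\tilde\psi(y')$ is nonnegative on $U_2$ and vanishes at $y$. Its gradient at $y$ is thus zero, and by (5) the function is at most $C\|y'-y\|^2$. If $(x',y')\in S$, its value at $y'$ is $\sigma^*(x,y')$. So (4) holds with $\chi(x,y)=y$ and $k=d$.

*Second bound.* Take $\sigma^*=\|x-y\|-u(x)+u(y)$. By (H), $z_0$ is off the diagonal. Shrink $U'$ so that its two factors lie on opposite sides of a hyperplane $H\subset\mathbb R^d$, at Euclidean distance at least $\ell>0$ from it. On $S=U'\cap\operatorname{supp}\pi^*$, let $\chi(x,y)$ be the point where the segment $[x,y]$ meets $H$.

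Let $z,z'\in S$, $w=\chi(z)$ and $w'=\chi(z')$. Since $\sigma^*$ vanishes on $S$, we have $u(x)-u(w)=\|x-w\|$ and $u(x')-u(y')=\|x'-y'\|$. Hence

$$\sigma^*(x,y')\le\|w-y'\|-u(w)+u(y')\le\|x'-w\|+\|w-y'\|-\|x'-y'\|.$$

As a function of $w\in H$, the last expression has its minimum $0$ at $w'$, and its Hessian has norm at most $2/\ell$. It is therefore at most $\|w-w'\|^2/\ell$. So (4) holds with $k=d-1$.

In both cases Proposition 2 concludes the proof. □

**Remark 1** Hypothesis (H) cannot be dropped. Take $\mu=\nu$, $c=\|x-y\|^2$ and exact ranges. One box proves $\mathcal T\ge0$, and $O(\varepsilon^{-d/2})$ cubes along the diagonal prove $\mathcal T\le\varepsilon$.

### 3.3 An academic example

Take $\mu=dx$, $\nu=\frac32(1-y^2)\,dy$ and $c=|x-y|$ on $[0,1]$. This is problem (14) of [9]. As $\mu\ne\nu$, no plan is supported on the diagonal, so (H) holds. By Theorem 1, $N$ evaluations cannot give a width smaller than a constant times $N^{-1/2}$. Regular pavings with $n$ cells and exact masses give width $O(1/n)$ with $N=n^2$. On this problem, no choice of boxes or inclusion function improves on [9] by more than a constant factor.

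**Remark 2** The masses are taken exact because Theorem 3 of [9] does not hold for arbitrary overestimates of them. Keep these marginals and let $c=(x-y)^2$, so that $\mathcal T=2/105$. Take $n=11$, exact cost bounds, and $\overline\mu_i=\overline\nu_i=\max\{\mu(X_i),\nu(X_i)\}$. The constraints $\varphi_i+\psi_i\le1/121$ force the proposed upper bound to be at most $2/121<\mathcal T$. We do not rely on that theorem below.

## 4 Upper bound on the number of evaluations

This section attains the exponents of Theorem 1. The method alternates subdivision and coarsening, a pattern taken from adaptive wavelet methods [8]. Here the coarsening is done by a penalized Kantorovitch dual.

### 4.1 Finite dimensional adaptive relaxation

**Theorem 2 (Adaptive relaxation)** *Let $c$ be $1$-Lipschitz with an inclusion function of first order, and let $0<\varepsilon\le1/2$. A deterministic guaranteed method reaches width $\varepsilon$ with at most*

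$$C\sum_{j\ge0,\ 2^j\varepsilon\le4\Lambda}\Phi(2^j\varepsilon)$$

*evaluations. It solves $O(\log^2(1/\varepsilon))$ linear programs, each with $O(\Phi(\varepsilon))$ variables and constraints. The constants depend only on $d$ and $\Lambda$.*

*Proof* For a dyadic cube $B=A\times A'$, let $\underline c_B$ be the lower end of $[c](B)$, and put $r_B=\Lambda h_B$. Given $(\varphi,\psi)$, define

$$s_B=\underline c_B-\sup_A\varphi-\sup_{A'}\psi.$$

Since $0\le c-\underline c_B\le r_B$ on $B$,

$$\inf_B(c-\varphi\oplus\psi)-r_B\le s_B\le\inf_B(c-\varphi\oplus\psi). \tag{6}$$

Call a paving $P$ *$\delta$-good* if some slack $\sigma_0$ of gap at most $\delta$ satisfies $\sigma_0\ge4r_B$ on each $B\in P$. Let $\underline{\mathcal T}_P$ be the maximum of $J$ subject to $s_B\ge0$ for all $B\in P$. If $P$ is $\delta$-good, (6) gives

$$\underline{\mathcal T}_P\le\mathcal T(c)\le\underline{\mathcal T}_P+\delta. \tag{7}$$

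The paving $\{Z\}$ is $4\Lambda$-good, as $\sigma^*+4\Lambda$ shows. We explain how to turn a $\delta$-good paving $P$, with $\delta\le4\Lambda$, into a $\delta/2$-good one with at most $C\Phi(\delta)$ cubes.

*The linear program.* Let $I(P)$ be the set of dyadic cubes that strictly contain a member of $P$. Evaluate $[c]$ on $P\cup I(P)$, which has at most $2\,\#P$ members. For an integer $n\ge1$, consider

$$\begin{aligned}\text{maximize}\quad&J(\varphi,\psi)-\frac\delta n\,\Pi,\qquad\text{where }\Pi=\sum_{B\in I(P)}\Big(2-\frac{s_B}{r_B}\Big)_+,\\ \text{subject to}\quad&s_B\ge r_B\quad\text{for all }B\in P.\end{aligned} \tag{8}$$

The projections on $X$ of the cubes of $P\cup I(P)$ form a tree whose leaves partition $X$. Raising $\varphi$ to its supremum on each leaf changes no $s_B$ and does not decrease $J$. The same holds for $\psi$. We may thus use one variable per node of the two trees, constrained to dominate the variables of its children, and one variable per positive part. So (8) is a linear program of size $O(\#P)$, as is the program defining $\underline{\mathcal T}_P$.

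*A feasible point.* By Proposition 1, there are a slack $\sigma$ of gap at most $\delta$ and a number $M$, with $1\le M\le C\Phi(\delta)$, such that at most $M$ dyadic cubes satisfy $\inf_B\sigma<6r_B$. Consider the potentials of $(\sigma+\sigma_0)/2$. By (6), they are feasible for (8). Each term of their penalty is at most $3$, and it is zero when $\inf_B\sigma\ge6r_B$.

Feasible pairs have $J\le\mathcal T(c)$, so (8) has an optimal solution, and this solution satisfies

$$J-\frac\delta n\,\Pi\ge\mathcal T(c)-\delta-\frac{3\delta M}{n}. \tag{9}$$

Solve (8) for $n=1,2,4,\dots$, and stop as soon as $J\ge\underline{\mathcal T}_P-4\delta$. By (7) and (9), this happens with $n\le2M$. The retained solution has a slack $\sigma'$ of gap at most $5\delta$ by (7). It has $\Pi\le n+3M\le5M$ by (9).

*The new paving.* Let $P'$ consist of the maximal cubes of $P\cup I(P)$ for which the retained solution has $s_B\ge r_B$. This is a paving. Each cube of $I(P')$ contributes more than $1$ to $\Pi$, so $\#P'\le1+2^D\cdot5M$.

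The slack $\frac1{10}\sigma'+\frac9{10}\sigma^*$ has gap at most $\delta/2$, and it is at least $r_B/10$ on each $B\in P'$. Cutting every cube of $P'$ into cubes of side $h_B/64$ therefore gives a $\delta/2$-good paving of the required size.

We repeat this step until $\delta\le\varepsilon$ and return (7). There are $O(\log(1/\varepsilon))$ steps, each with $O(\log(2M))=O(\log(1/\varepsilon))$ programs. The counts follow from the monotonicity of $\Phi$. Finally, the proof of goodness and of (7) uses only the returned intervals, the stopping test and duality. It thus applies to every continuous cost compatible with the answers, and the method is guaranteed. □

**Remark 3** Program (8) is the dual of a minimum cost flow problem in which each cube is an arc between the two trees. Such problems can be solved in almost linear time for polynomially bounded integer data [7]. If the masses are not known exactly, one may first replace each marginal by an approximation within Kantorovitch distance $\varepsilon$. This moves $\mathcal T(c)$ by at most $2\varepsilon$.

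### 4.2 Rate of convergence

**Theorem 3 (Attained rates)** *Suppose that the inclusion function is of first order. If $c$ is $C^2$ near $Z$ and $\det\nabla^2_{xy}c$ does not vanish, width $\varepsilon$ is reached with $O(\varepsilon^{-3d/2})$ evaluations. If $c=\|x-y\|$, it is reached with $O(\varepsilon^{-(3d+1)/2})$ evaluations. The constants do not depend on $\mu$ and $\nu$.*

*Proof* We begin with a volume estimate, following [6,16]. Let $c$ be $C^2$ near a box $U$, with $\nabla^2_{xy}c$ of rank at least $k$ on $U$. We claim that every $\sigma=c-\varphi\oplus\psi$ that is nonnegative on $U$ satisfies

$$\lambda(U\cap\{\sigma\le t\})\le Ct^{k/2}, \tag{10}$$

with $C$ depending only on $c$ and $U$. The case $k=0$ is trivial.

By compactness, it is enough to treat a small box. There we can choose $k$ coordinates $\xi$ of $x$, $k$ coordinates $\zeta$ of $y$, and a constant invertible matrix $E$, such that $\|\nabla^2_{\xi\zeta}c\,E^{-1}-I\|\le1/2$. Fix the other coordinates and the value of $\xi-E\zeta$. For two points of this fibre where $\sigma\le t$,

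$$2t\ge c(\xi,\zeta)+c(\xi',\zeta')-c(\xi,\zeta')-c(\xi',\zeta)=(\xi-\xi')^T\bar E(\zeta-\zeta')\ge\tfrac12\|\xi-\xi'\|^2,$$

where $\bar E$ is an average of $\nabla^2_{\xi\zeta}c$. So $\xi$ ranges over a set of diameter at most $2\sqrt t$, and Fubini's theorem gives (10).

In the first case of the theorem, (10) holds on $Z$ with $k=d$. For the distance, the rank is $d-1$ off the diagonal. The set $\{2^{-j}\le|x-y|\le2^{1-j}\}$ meets $O(2^{jd})$ dyadic cubes of side $2^{-j-2}$. Up to a dilation and a translation along the diagonal, they belong to a fixed finite family of boxes disjoint from the diagonal. By homogeneity,

$$\lambda\{\sigma^*\le t\}\le C\sum_{j\ge1}2^{jd}\,2^{-2jd}\,(2^jt)^{(d-1)/2}\le Ct^{(d-1)/2}.$$

Divide $c$ by a constant to make it $1$-Lipschitz. With $k=d$ or $k=d-1$ respectively,

$$\Phi(\varepsilon)\le\int(\sigma^*+\varepsilon)^{-D}d\lambda\le C\sum_{j\ge0}(2^j\varepsilon)^{-D+k/2}\le C\varepsilon^{-D+k/2}.$$

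The sum in Theorem 2 is then bounded by a geometric series. □

### 4.3 Two academic examples

The examples of Subsection 3.2 and problem (15) of [9] have $d=1$, $c=(x-y)^2$ and $\mu\ne\nu$. Theorems 1 and 3 both apply. The best width obtainable from $N$ interval evaluations is therefore of order $N^{-2/3}$, against $N^{-1/2}$ for regular pavings.

## 5 Optimality on each Lipschitz instance

In this section the cost is evaluated at points and is only known to be $1$-Lipschitz. We assume that it is in fact $(1-\theta)$-Lipschitz for some $\theta\in(0,1]$, as is usual for such questions [3]. The method does not need to know $\theta$.

### 5.1 Certificates

**Definition 4** A finite set $Q\subset Z$ is an *$\varepsilon$-certificate* if $|\mathcal T(c')-\mathcal T(c)|\le\varepsilon$ for every $1$-Lipschitz $c'$ that equals $c$ on $Q$. The least size of such a set is $N(\varepsilon)$.

A method valid for all $1$-Lipschitz costs needs at least $N(\varepsilon)$ evaluations to reach width $\varepsilon$, even if it guesses $c$ in advance. Put

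$$c_Q(z)=\max_{q\in Q}\big(c(q)-|z-q|\big).$$

This function is $1$-Lipschitz, equals $c$ on $Q$, and satisfies $0\le c-c_Q\le2\operatorname{dist}(\cdot,Q)$. Let $q(z)$ be the first maximizer in some fixed order of $Q$.

**Proposition 3** *Let $Q$ be an $\varepsilon$-certificate. There are a slack $\sigma_1$ with $(1-\theta)$-Lipschitz potentials and nonnegative functions $a$ on $X$ and $b$ on $Y$ with the following properties. The functions $a$, $b$ and $\sigma_1+a\oplus b$ are $2$-Lipschitz, one has $\gamma(\sigma_1)+J(a,b)\le\varepsilon$, and for all $z=(x,y)$,*

$$\theta|z-q(z)|\le\min\{\sigma_1(z),\sigma_1(q(z))\}+a(x)+b(y). \tag{11}$$

*Proof* Let $(\varphi,\psi)$ be optimal $1$-Lipschitz potentials for $c_Q$. Define

$$\varphi_1(x)=\min_y\big(c(x,y)-\psi(y)\big),\qquad\psi_1(y)=\min_x\big(c(x,y)-\varphi_1(x)\big).$$

These functions are $(1-\theta)$-Lipschitz and dominate $\varphi$ and $\psi$. Put $\sigma_1=c-\varphi_1\oplus\psi_1$, $a=\varphi_1-\varphi$ and $b=\psi_1-\psi$. Then $\sigma_1+a\oplus b=c-\varphi\oplus\psi$, whose gap is $\mathcal T(c)-\mathcal T(c_Q)\le\varepsilon$.

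With $q=q(z)$, feasibility for $c_Q$ reads

$$|z-q|\le c(q)-(\varphi_1\oplus\psi_1)(z)+a(x)+b(y).$$

Both $c$ and $\varphi_1\oplus\psi_1$ are $(1-\theta)$-Lipschitz. Moving the argument of the first to $z$, or that of the second to $q$, gives the two inequalities in (11). □

### 5.2 Refinement at medians

Let $3A$ be the closed cube with the same centre as $A$ and three times its side. For a dyadic cube $B=A\times A'$, put $3B=3A\times3A'$. When $\mu(3A)$ and $\nu(3A')$ are positive, let $p(B)\in Z$ be the pair formed by a coordinatewise median of $\mu|_{3A}$ and a coordinatewise median of $\nu|_{3A'}$.

The method keeps a set $W$ of evaluated points, initially a single point, and repeats the following steps.

1. Find an optimal plan $\pi$ for $c_W$, and put $G=2\int\operatorname{dist}(z,W)\,d\pi$.
2. If $G\le\varepsilon$, return $[\mathcal T(c_W),\mathcal T(c_W)+G]$.
3. Otherwise, draw $z$ from the law $2\operatorname{dist}(z,W)\,d\pi(z)/G$. Let $B$ be the dyadic cube containing $z$ with $4h_B<\operatorname{dist}(z,W)\le8h_B$.
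4. Evaluate $c$ at $p(B)$ and add this point to $W$.

Step 1 concerns an explicit cost and uses no evaluation of $c$. Only evaluations are counted in this section. Step 3 adapts the distance sampling used for $k$-means [1,2]. Almost surely $\pi(B)>0$, so $p(B)$ is defined. No cube is drawn twice, since all points of $B$ are within $4h_B$ of $p(B)$. The output is valid for every $1$-Lipschitz cost with the observed values, because

$$\mathcal T(c_W)\le\mathcal T(c)\le\int c\,d\pi\le\mathcal T(c_W)+G. \tag{12}$$

**Proposition 4** *Let $\sigma$ be a slack of gap at most $\varepsilon$. Call a draw critical if $\sigma(z)<64h_B$. If no run has more than $M$ critical draws, the expected number of evaluations is at most $1+2M$.*

*Proof* Before each draw, (3) and (12) give $\int\sigma\,d\pi\le G+\varepsilon<2G$. At a noncritical point, $2\operatorname{dist}(z,W)\le16h_B\le\sigma(z)/4$. Each draw is thus critical with conditional probability at least $1/2$. Summing over the iterations, the expected number of draws is at most $2M$. □

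### 5.3 An integral formula

A measure on $X$ is *doubling* if doubling the radius of any ball centred in $X$ multiplies its mass by at most a fixed constant. The three densities used in the examples of [9] are doubling.

**Theorem 4 (Length of the shortest certificate)** *Let $c$ be $(1-\theta)$-Lipschitz, let $\mu,\nu$ be doubling, and let $0<\varepsilon\le1$. Then*

$$C^{-1}\Phi(\varepsilon)\le N(\varepsilon)\le C\Phi(\varepsilon),$$

*and the method of Subsection 5.2 uses at most $C\Phi(\varepsilon)$ evaluations on average. The constant depends only on $d$, $\theta$ and the doubling constants.*

*Proof* Take a regular slack of gap at most $\varepsilon$ with $\int\sigma^{-D}d\lambda\le2\Phi(\varepsilon)$. Propositions 1 and 4 bound the expected number of evaluations by $C\Phi(\varepsilon)$. The final set $W$ is an $\varepsilon$-certificate, so $N(\varepsilon)\le C\Phi(\varepsilon)$.

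Conversely, let $Q$ be an $\varepsilon$-certificate and apply Proposition 3. Define

$$\bar a(x)=\max_{x'}\Big(a(x')-\frac\theta2|x-x'|\Big),$$

and define $\bar b$ likewise. If $\bar a(x)>t>0$, let $x'$ be a maximizer and put $r=a(x')/4$. Then $|x-x'|\le8r/\theta$, and $a>t/2$ on the ball of centre $x'$ and radius $r$. Apply Vitali's covering lemma [11] to the balls of radii $8r/\theta$. Together with doubling, it gives $\mu\{\bar a>t\}\le C\mu\{a>t/2\}$. Hence $\int\bar a\,d\mu\le C\int a\,d\mu$, and the same holds for $\bar b$.

It follows that $\sigma=\sigma_1+\bar a\oplus\bar b+\varepsilon$ has gap at most $C\varepsilon$. It is regular, since $\bar a$ and $\bar b$ are $\theta/2$-Lipschitz. For $q=q(z)$, inequality (11) yields

$$\sigma(z)\ge\theta|z-q|,\qquad\sigma(q)\ge\sigma_1(q)+a(x)+b(y)-\frac\theta2|z-q|\ge\frac\theta2|z-q|.$$

By the second inequality, the set $\{z:q(z)=q\}$ has volume at most $(4\sigma(q)/\theta)^D$. By the first, $\sigma(q)\le\sigma(z)+2|z-q|\le3\sigma(z)/\theta$ on this set. Summing over $q$, we obtain

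$$\Phi(C\varepsilon)\le\int\sigma^{-D}d\lambda\le(12/\theta^2)^D\,\#Q.$$

Proposition 1 allows us to replace $C\varepsilon$ by $\varepsilon$, at the price of a constant. □

**Example 1** Let $\mu=\nu=\lambda$, and let $c$ be a small positive multiple of $\|x-y\|^p$ with $p\ge1$. The slack $c+\varepsilon$ gives $\Phi(\varepsilon)\le C\varepsilon^{-2d+d/p}$. Conversely, a slack of gap at most $\varepsilon$ satisfies $\int\sigma(x,x)\,dx\le\varepsilon$ and

$$\sigma(x,y)+\sigma(y,x)=2c(x,y)+\sigma(x,x)+\sigma(y,y).$$

Its mean over the band $|x-y|\le\varepsilon^{1/p}$ is thus $O(\varepsilon)$. Jensen's inequality gives the matching lower bound, so $N(\varepsilon)$ is of order $\varepsilon^{-2d+d/p}$. Every exponent in $[d,2d)$ occurs.

### 5.4 Arbitrary densities

When the marginals are very concentrated, a certificate can place one point on a concentration of mass, whereas bisection needs many steps to reach it. The medians avoid this loss.

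**Theorem 5 (Instance optimality)** *Let $c$ be $(1-\theta)$-Lipschitz and let $\mu,\nu$ be any absolutely continuous marginals. For every $\varepsilon>0$, the method of Subsection 5.2 reaches width $\varepsilon$ with at most $C\,N(\varepsilon/C_1)$ evaluations on average. The constants $C$ and $C_1$ depend only on $d$ and $\theta$.*

*Proof* Put $K=256/\theta$, $R=192/\theta$, $\eta=\theta/8$ and $C_1=K(1+2\cdot3^d)$. Let $Q$ be a smallest $(\varepsilon/C_1)$-certificate, and let $\sigma_1,a,b$ be given by Proposition 3. We construct a slack for which a run has at most $C\,\#Q$ critical draws.

*The slack.* For a dyadic cube $A\subset X$ with $\mu(3A)>0$, put

$$m(A)=\inf\big\{t:\ \mu(3A\cap\{a\le t\})>\mu(3A)/2\big\}.$$

Let $a^*(x)$ be the supremum of $a(x)$ and of the numbers $m(A)$ with $x\in3A$. Define $m'(A')$ and $b^*$ in the same way from $b$ and $\nu$.

The tripled dyadic cubes split into $3^d$ families, in each of which two members are nested or have disjoint interiors [14]. (In each coordinate, classify $[i2^{-j},(i+3)2^{-j}]$ by $(-1)^ji$ modulo $3$.) If $m(A)>t$, then $\{a>t\}$ carries at least half the mass of $3A$. Taking the maximal such cubes in each family gives

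$$\mu\{a^*>t\}\le(1+2\cdot3^d)\,\mu\{a>t\},$$

and likewise for $b^*$. Hence $\sigma=\sigma_1+K\,(a^*\oplus b^*)$ has gap at most $\varepsilon$.

*The cluster of a critical draw.* Let $(z,B)$ be a critical draw, with $h=h_B$. Define

$$Q_0=\{q\in Q:\ |q-q(z)|\le Rh\}.$$

The function $\sigma_1+a\oplus b$ is at most $64h$ at $z$, hence at most $72h$ on $3B\cap Z$. By (11), $|z-q(z)|\le64h/\theta$, and $|z'-q(z')|\le72h/\theta$ on $3B\cap Z$. Since $|z-z'|\le4h$ there,

$$q(z')\in Q_0\qquad\text{for all }z'\in3B\cap Z. \tag{13}$$

Also $\sigma_1(q(z))\le64h+128h/\theta\le Rh$. So $\sigma_1\le3Rh$ on $Q_0$, and $Q_0$ lies within $2Rh$ of $z$. We distinguish three kinds of critical draws, recalling that different draws have different cubes.

*First kind: $\sigma_1(q)>\eta h$ for some $q\in Q_0$.* Then $h$ is comparable to $\sigma_1(q)$, and $B$ is within $2Rh$ of $q$. Each $q\in Q$ accounts for at most $C$ such cubes.

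*Second kind: $\operatorname{diam}Q_0>\eta h$.* Order $Q$ by the farthest point rule [12]: each $q_j$ maximizes the distance $r_j$ to its predecessors, with $r_1=\infty$. Put $t=\eta h/3$. The points with $r_j>t$ form an initial segment, and every point of $Q$ is within $t$ of this segment.

Two points of $Q_0$ at distance more than $3t$ are within $t$ of distinct members $q_i,q_j$ of the segment, say with $i<j$. Then $t<r_j\le2Rh+2t$, and $B$ is within $2Rh+t$ of $q_j$. Again each $q_j$ accounts for at most $C$ cubes.

*Third kind: all other critical draws.* Here $\operatorname{diam}Q_0\le\eta h<\operatorname{dist}(Q_0,Q\setminus Q_0)$. Two subsets of $Q$, each with diameter smaller than its distance to its complement, are nested or disjoint. So there are fewer than $2\,\#Q$ possible sets $Q_0$. We show that each occurs in at most one draw of the third kind.

Fix $Q_0$ and a point $q_0\in Q_0$. Put

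$$\rho=\operatorname{diam}Q_0+\max_{Q_0}\sigma_1,\qquad v=(\rho+a^*\oplus b^*)/\theta.$$

Let $(z,B)$, with $B=A\times A'$, be a draw of the third kind with cluster $Q_0$. By (11) and (13),

$$\theta|z'-q_0|\le\rho+a(x')+b(y')\qquad\text{for all }z'=(x',y')\in3B\cap Z. \tag{14}$$

Let $t>m(A)$ and $t'>m'(A')$. The set $3A\cap\{a\le t\}$ carries more than half of $\mu(3A)$, so in each coordinate it has points on both sides of the median, equality allowed. The same holds for $3A'\cap\{b\le t'\}$. Applying (14) to the product of these two sets gives $\theta|p(B)-q_0|\le\rho+t+t'$. Let $t$ and $t'$ decrease to $m(A)$ and $m'(A')$. By the definition of $a^*$ and $b^*$,

$$|z'-q_0|\le v(z')\quad\text{and}\quad|p(B)-q_0|\le v(z')\qquad\text{for all }z'\in3B\cap Z. \tag{15}$$

Moreover, $\rho\le2\eta h$ and the draw is critical, so

$$v(z)\le(2\eta+64/K)\,h/\theta=h/2.$$

Suppose that a later draw $(\tilde z,\tilde B)$ of the third kind, of side $\tilde h$, has the same cluster. In the same way, $|\tilde z-q_0|\le v(\tilde z)\le\tilde h/2$.

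- If $\tilde h\ge h$, then (15) at $z$ gives $|\tilde z-p(B)|\le\tilde h/2+h/2\le\tilde h$.
- If $\tilde h<h$, then $|\tilde z-z|<h$, so $\tilde z\in3B$. Now (15) at $\tilde z$ gives $|\tilde z-p(B)|\le2v(\tilde z)\le\tilde h$.

But $p(B)$ already belongs to $W$, and $\operatorname{dist}(\tilde z,W)>4\tilde h$. This is a contradiction.

A run thus has at most $C\,\#Q$ critical draws, and Proposition 4 concludes the proof. □

## 6 Conclusion

Under hypothesis (H) and with an inclusion function of first order, the exponent $2d$ of regular pavings can be lowered exactly to $3d/2$ for $C^2$ costs with invertible mixed Hessian, and exactly to $(3d+1)/2$ for the Euclidean distance. Sharper inclusion functions do not change these exponents. Going further requires information other than ranges on boxes, such as the affine minorants supplied by Taylor models.

For point evaluations of a cost with a strict Lipschitz bound, refinement at medians is optimal on each instance, up to constant factors in the expected count and the width. This last result counts evaluations and not arithmetic operations. The constants throughout grow quickly with the dimension, and we have not tested the methods numerically.
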